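# Repeated offset transfer for causal forests diverges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The offset method for causal forests turns a source sample into a relabelled sample, which can serve as the source of the next transfer. We ask whether this operation can be repeated as small target batches arrive. If the offsets are estimated by Breiman's forests and the source sample is large, it cannot: the $L^1$ risk for the Conditional Average Treatment Effect (CATE) grows exponentially with the number of transfers. This holds in every dimension, for every fixed batch size, number of trees and shrinkage factor, and even when there is no shift. If the offsets are added directly to the source model, the squared error also tends to infinity almost surely. For centred trees, whose thresholds lie in a fixed set, we find the exact stability threshold of a single tree, and the order of the number of trees that restores stability.

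**Keywords:** causal forest, transfer learning, offset method, gradient boosting, stability

## 1 Introduction

A treatment effect learned on a large historical sample often has to be updated from a few recent observations. Jocteur, Maume-Deschamps and Ribereau (2026) do so with the *offset method* of Wang, Huang and Schneider (2014). In each treatment arm, they fit a source model, regress the target residuals on the covariates, and add the resulting offset to the source outcomes. The causal forest HTERF is then grown on the relabelled sample. They obtain $L^1$ consistency when the offset error vanishes.

The relabelled sample has the same format as the original one. When another target batch arrives, it is natural to run the algorithm again on it. *Can this be done indefinitely?* Each round fits the current error on independent data, so one might expect the error to settle at a level set by the batch size.

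It does not. Every offset has jumps at new random locations. Later offsets correct the coarse part of these jumps but leave narrow strips of error behind. The strips increase the variance of the residuals, which makes the next jumps larger. We prove three results.

- With Breiman's forests as offset estimators, the $L^1$ risk grows exponentially (Theorem 1). All forests may be regrown greedily at each round.
- The growth is not only due to rare events. The error is large with high probability, and it diverges almost surely when the model is updated instead of the labels (Theorem 2).
- For centred trees, stability is governed by the dimension of the space spanned by all possible leaves (Theorem 3).

Section 2 gives the background and Section 3 defines the repeated algorithm. The divergence results are in Section 4, and centred trees are treated in Section 5. Section 6 discusses the limits of the results. The technical proofs are in the appendices.

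## 2 Some background

### 2.1 The causal framework

An observation is $(W,X,Y)\in\{0,1\}\times[0,1]^d\times\mathbb R$. Under unconfoundedness, the CATE is
$$\tau(x)=\mathbb E[Y\mid X=x,W=1]-\mathbb E[Y\mid X=x,W=0].$$
Norms, integrals and variances of functions on $[0,1]^d$ refer to Lebesgue measure. We write $\operatorname{osc}u=\sup u-\inf u$.

### 2.2 Forest weights

The source sample $(W_i^s,X_i^s,Y_i^s)_{i\le n}$ is treated as fixed. A regression forest grown in arm $w$ predicts $\sum_i\alpha_i(x)Y_i^s$. Its weights are nonnegative, sum to one, and vanish outside arm $w$. HTERF (Jocteur et al., 2024) is the difference of two such averages, one for each arm. The weights may depend on the outcomes. We call
$$\int\sum_i\alpha_i(x)\,\|X_i^s-x\|_\infty\,dx$$
the *mesh* of the weight function $\alpha$.

### 2.3 Repeated fitting of residuals

The bounds of Wang and Schneider (2015), Du et al. (2017) and Jocteur et al. (2026) concern a single transfer. Repeated transfers are closer to stochastic gradient boosting (Friedman, 2002).

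The nearest negative result we know is that of Cornillon, Hengartner and Matzner-Løber (2008). They show that boosting nearest-neighbour smoothers, or certain kernel smoothers, on a fixed sample diverges because of the spectrum of the smoothing matrix. That mechanism is absent for least-squares trees, which are projections on their own sample. Zozoulenko et al. (2026) give a divergent example for Newton boosting with a non-quadratic loss.

On the positive side, Dombry and Duchamps (2022) show that the test error of tree boosting is nonincreasing in the limit of infinite samples and vanishing learning rate. Zhou and Hooker (2022) obtain convergence by averaging the trees instead of adding them. We know of no earlier theorem showing that greedy least-squares trees diverge on fresh batches at every constant learning rate.

Our proof uses the fact that a jump contributes to a suitable quadratic energy at every scale. This idea goes back to Roth (1954). The obstruction is related to the lower bounds for online interval discrepancy of Jiang, Kulkarni and Singla (2019) and Bansal et al. (2020). In those problems the jumps have unit size, whereas here their size depends on the accumulated error.

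## 3 The repeated offset approach

### 3.1 Presentation

We repeat Algorithm 2 of Jocteur et al. (2026), which has a separate offset for each arm. As in their consistency theorem, HTERF is grown on the relabelled source alone.

> **Algorithm 1 (repeated offset).** Set $G_{0,0}=G_{0,1}=0$. For $k=1,2,\dots$:
>
> 1. In each arm $w$, fit a forest $\hat f_{k,w}$ to the current source labels $Y_i^s+G_{k-1,w}(X_i^s)$.
> 2. Receive a target batch of size $m$. In each arm, fit an offset $g_{k,w}$ to the residuals $R=Y-\hat f_{k,w}(X)$.
> 3. Set $G_{k,w}=G_{k-1,w}+g_{k,w}$.
> 4. Grow HTERF on the labels $Y_i^s+G_{k,W_i^s}(X_i^s)$. Call the result $\hat\tau_k$.

A simpler variant updates the model instead of the labels.

> **Algorithm 2 (direct update).** Fit the source models $\hat f_0^s,\hat f_1^s$ once. Run steps 2 and 3 with $\hat f_{k,w}=\hat f_w^s+G_{k-1,w}$. Return $\hat\tau_k=\hat f_1^s-\hat f_0^s+G_{k,1}-G_{k,0}$.

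In each arm, Algorithm 2 is least-squares gradient boosting with a fresh batch at every step.

### 3.2 Using random forests

We need three properties of the offset estimator. It may use fresh randomization at each call, and it returns $0$ on an empty sample.

**Assumption 1.** On data $(X_i,R_i)_{i\le M}$, the offset estimator returns a function $g$ with the following properties.

- (a) It is constant on the half-open cells of the grid cut by the hyperplanes $x^{(j)}=(X_i^{(j)}+X_l^{(j)})/2$, for $i<l$ and $j\le d$.
- (b) $\|g\|_\infty\le\max_i|R_i|$ and $\operatorname{osc}g\le\max_iR_i-\min_iR_i$.
- (c) There are $\kappa\in(0,1]$ and a sample size $2\le M\le m$ such that, for all i.i.d. data of that size in which $X$ has a density,
$$\mathbb P(\operatorname{osc}g>\kappa t)\ge\kappa\,\mathbb P(|R_1-R_2|>t)\qquad\text{for all }t>0.$$

By *Breiman's forest* we mean an average of finitely many least-squares CART trees with midpoint thresholds (Breiman, 2001). Resampling may be with or without replacement. Any number of candidate variables and any depth limit of at least one are allowed.

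**Lemma 1.** *Let $\eta\in(0,1]$. Suppose that, on $m$ observations, each tree of Breiman's forest draws $s\le m$ of them and has minimal leaf size $1\le\ell\le s/2$. Then $\eta$ times this forest satisfies Assumption 1.*

The proof is in Appendix A.1.

## 4 Divergence in the causal setting

### 4.1 Main results

**Assumption 2.** The source outcomes lie in $[-1,1]$, and so do the values of $\hat f^s_w$ in Algorithm 2. The batches are independent. Batch $k$ consists of $m$ i.i.d. observations from an unconfounded law with CATE $\tau_k$. For some $c_0\in(0,1)$, each of these laws satisfies
$$|Y|\le1,\qquad \operatorname{Var}(Y\mid X,W)\ge c_0,\qquad c_0\le\frac{\mathbb P(W=w,\,X\in dx)}{dx}\le\frac1{c_0}.$$

The laws may change with $k$. They may also all be equal to the source law.

**Assumption 3.** Each weight function in steps 1 and 4 of Algorithm 1 has mesh at most $h$ with probability at least $1-h$, conditionally on everything that precedes the construction of its forest.

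Small $h$ is the regime of a large source sample. The consistency proof of Jocteur et al. (2026) also rests on shrinking leaves, which they enforce through constraints on the splits. For Algorithm 2, Assumption 3 is void and we set $h=0$.

Let $X$ be a new covariate from the law of batch $k$. Write $\mathrm{PEHE}_k=\mathbb E_X(\hat\tau_k(X)-\tau_k(X))^2$, which is a function of the data. All constants in this section depend only on $d,m,c_0,\kappa$.

**Theorem 1.** *There are $h_0,c,C>0$ such that, under Assumptions 1–3 with $h\le h_0$, both algorithms satisfy*
$$\mathbb E\,|\hat\tau_k(X)-\tau_k(X)|\ge c\,e^{ck}-C\qquad\text{for all }k\ge1.$$

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 satisfies $\mathrm{PEHE}_k\to\infty$ almost surely. Moreover, there are $p,c,C>0$ such that, under Assumptions 1–3, both algorithms satisfy*
$$\mathbb P(\mathrm{PEHE}_k\le t)\le C(t/k)^p\qquad\text{whenever }t\ge1\text{ and }h\le c\,16^{-k}.$$

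**Remark 1.** The consistency theorem of Jocteur et al. (2026) takes $k=1$ and lets both sample sizes grow. Here $m$ is arbitrary but fixed, and $k$ grows. Since $|\tau_k|\le2$, repeated transfer eventually does worse than predicting zero.

### 4.2 An energy that the offsets increase

Fix an integer $N\ge2$. For $u\in L^2[0,1]$ and $\nu\ge1$, put
$$\hat u_\nu=\sqrt2\int_0^1u(t)\cos(\pi\nu t)\,dt,\qquad\theta_\nu=\arctan\frac N{\pi\nu},$$
$$\mathcal E_1(u)=\sum_{\nu\ge1}\pi\nu\theta_\nu\hat u_\nu^2,\qquad\Lambda=\sum_{\nu\ge1}\frac{\theta_\nu}{\pi\nu}\asymp\log N.$$
We always take $N$ large enough that $\Lambda\ge1$. For $D$ on $[0,1]^d$, apply $\mathcal E_1$ along axis $j$, integrate over the other coordinates, and sum over $j$. Call the result $\mathcal E(D)$. Since $1\le\pi\nu\theta_\nu\le N$, expansion in the product cosine basis gives
$$\operatorname{Var}D\le\mathcal E(D)\le dN\operatorname{Var}D.\tag{4.1}$$

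This is a truncated $H^{1/2}$ energy. A unit jump has energy of order $\Lambda$. Its interaction with $D$ is essentially the Hilbert transform of $D$ at the location of the jump. At a random location, this interaction is controlled by $\|D\|_2$, uniformly in $N$. So for large $N$ the first effect dominates, however the height of the jump is chosen. The next proposition makes this precise.

**Proposition 1.** *Consider $m$ i.i.d. copies of $(W,X,R)$, with $R$ bounded and $(W,X)$ as in Assumption 2. Let $g_0,g_1$ be the offsets fitted in the two arms. Let $\mu_w$ be a median of $R$ given $W=w$, and set*
$$\rho=|R-\mu_W|,\qquad\Psi(z)=\mathbb E\min(\rho^2,z).$$
*For a bounded function $D$, set*
$$V=1+\mathcal E(D),\qquad V'=1+\mathcal E(D+g_1-g_0),\qquad y=\rho/\sqrt V.$$
*For each $C_1$ there are $N$ and $p,c\in(0,1)$, depending only on $C_1,d,m,c_0,\kappa$, with the following property. If, for some $\mu\in\mathbb R$,*
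$$\int\min\{(D-\mu)^2,\Lambda V\}\le C_1\Psi(\Lambda V),\tag{4.2}$$
*then*
$$\mathbb E\sqrt{V'/V}\ge1+c\,\mathbb E\min(y^2,y),\qquad\mathbb E(V'/V)^{-p}\le1-c\,\mathbb E\min(y^2,1).\tag{4.3}$$

The proof is in Appendix A.3.

### 4.3 Proofs of Theorems 1 and 2

Define
$$D_k=G_{k,1}-G_{k,0},\qquad a_k=\operatorname{osc}g_{k,0}+\operatorname{osc}g_{k,1},\qquad U_k=\sum_{j\le k}a_j.$$
In particular, $\operatorname{osc}D_k\le U_k$.

**Fine weights reproduce the offsets.** Let $\alpha$ have mesh at most $h$, and write $Su(x)=\sum_i\alpha_i(x)u(X_i^s)$. Let $g$ be any one of the offsets. The points within $\sqrt h$ of one of its hyperplanes have measure at most $C\sqrt h$. By Markov's inequality, the integrated weight of the $X_i^s$ farther than $\sqrt h$ from $x$ is at most $\sqrt h$. Hence $\|Sg-g\|_2^2\le C\sqrt h\,(\operatorname{osc}g)^2$. Summing over rounds gives
$$\|SG_{k,w}-G_{k,w}\|_2\le Ch^{1/4}U_k.\tag{4.4}$$
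This bound is deterministic, so it applies to weights that depend on the labels. When both HTERF weight functions have mesh at most $h$, it gives
$$\|\hat\tau_k-\tau_k-D_k\|_2\le4+Ch^{1/4}U_k.\tag{4.5}$$
For Algorithm 2, (4.5) holds with $h=0$.

**The residuals control $D$.** Condition on everything up to step 1 of round $k$, and suppose that both source weight functions have mesh at most $h$. Drop the index $k-1$. By (4.4), or directly for Algorithm 2,
$$\mathbb E(R+G_W(X))^2\le C(1+\sqrt h\,U^2).$$

Let $Y'$ be an independent copy of $Y$ given $(X,W)$. Since $|Y-Y'|\le2$, we have $c_0/2\le\mathbb E\min\{(Y-Y')^2,1\}\le4\Psi(1)$. Thus $\Psi(1)\ge c_0/8$.

Now take $\mu=\mu_0-\mu_1$, and note that
$$G_W(X)+\mu_W=(R+G_W(X))-(R-\mu_W).$$
The lower bound on the densities then yields
$$\int\min\{(D-\mu)^2,z\}\le C_2\{\Psi(z)+\sqrt h\,U^2\}\qquad\text{for all }z\ge1.\tag{4.6}$$
Fix $N,p,c$ from Proposition 1 with $C_1=2C_2$, and put $V_k=1+\mathcal E(D_k)$. Then (4.3) holds whenever $\sqrt h\,U^2\le\Psi(V)$.

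*Proof of Theorem 1.* Let $Z_k=\sqrt{V_k}-U_k/K$, where $K\ge1$ will be chosen below. Keep the conditioning above and suppose that $Z>0$. Then $(\operatorname{osc}D)^2\le U^2\le K^2V$, so
$$2\operatorname{Var}D=\iint\min\{(D(x)-D(x'))^2,K^2V\}\,dx\,dx'\le4\int\min\{(D-\mu)^2,K^2V\}.$$
Together with (4.1), (4.6) and $\Psi(1)\ge c_0/8$, this gives
$$V\le C_3\{\Psi(K^2V)+\sqrt h\,K^2V\},$$
where $C_3$ does not depend on $K$. If $2C_3K^4\sqrt h\le1$, it follows that $\Psi(K^2V)\ge V/(2C_3)$. Therefore
$$\Psi(V)\ge\frac{V}{2C_3K^2}\ge\sqrt h\,U^2,$$
and (4.3) applies. We also obtain
$$\zeta:=\mathbb E\min(y^2,y)\ge\frac{\mathbb E\min(y^2,K^2)}K\ge\frac1{2C_3K}.$$

By Assumption 1(b), $a_k\le4\max_i\rho_i$. Moreover, $\mathbb Ey\le\zeta+\sqrt\zeta\le(1+\sqrt{2C_3K})\zeta$. Hence
$$\frac{\mathbb Ea_k}K\le\frac{4m(1+\sqrt{2C_3K})}K\,\zeta\sqrt V\le\frac c2\,\zeta\sqrt V$$
once $K$ is large enough. Fix such a $K$. The first inequality of (4.3) now gives
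$$\mathbb EZ_k\ge Z+\tfrac c2\zeta\sqrt V\ge(1+c_4)Z,\qquad c_4=\frac c{4C_3K}.$$

Remove the conditioning. Both source meshes are at most $h$ with conditional probability at least $1-2h$, so
$$\mathbb EZ_k^+\ge(1-2h)(1+c_4)\,\mathbb EZ_{k-1}^+.$$
Since $Z_0=1$, the sequence $\mathbb EZ_k^+$ grows exponentially when $h$ is small.

On $\{Z_k>0\}$ we have $|D_k-\int D_k|\le K\sqrt{V_k}$. Thus
$$\|D_k\|_1\ge\tfrac12\big\|D_k-\textstyle\int D_k\big\|_1\ge\dfrac{\operatorname{Var}D_k}{2K\sqrt{V_k}}\ge\dfrac{\sqrt{V_k}-1}{2dNK}.$$
For small $h$, (4.5) therefore gives $\|\hat\tau_k-\tau_k\|_1\ge c'Z_k^+-C$ whenever both HTERF meshes are at most $h$. This event has conditional probability at least $1-2h$. Taking expectations and using the lower bound on the density of $X$ completes the proof. ∎

*Proof of Theorem 2.* Assumption 1(b) and induction give $2+\|G_{k,w}\|_\infty\le2^{k+1}$ and $U_k\le2^{k+3}$. If $h$ is at most a small constant times $16^{-k}$, then $\sqrt h\,U_k^2\le c_0/8\le\Psi(1)$.

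Let $\Omega_j$ be the event that all source meshes in rounds $1,\dots,j$ are at most $h$. For $j\le k$, on $\Omega_j$, the second inequality of (4.3) gives
$$\mathbb E[V_j^{-p}\mid\text{past}]\le V_{j-1}^{-p}-c'V_{j-1}^{-p-1}\tag{4.7}$$
for some $c'\in(0,1)$. Here we used $\mathbb E\min(y^2,1)\ge\Psi(1)/V$.

Put $u_j=\mathbb E[V_j^{-p};\Omega_j]$. Jensen's inequality yields $u_j\le u_{j-1}-c'u_{j-1}^{1+1/p}$. Hence $u_j^{-1/p}\ge u_{j-1}^{-1/p}+c'$, and $u_k\le(1+c'k)^{-p}$.

When the HTERF meshes are also at most $h$, (4.1) and (4.5) give $V_k\le C(1+\mathrm{PEHE}_k)$. By Markov's inequality,
$$\mathbb P(\mathrm{PEHE}_k\le t)\le C(t/k)^p+(2k+2)h,$$
and the last term can be absorbed into the first.

For Algorithm 2, (4.7) holds for every $j$. So $V_j^{-p}$ is a nonnegative supermartingale whose mean tends to $0$. It therefore tends to $0$ almost surely, and $\mathrm{PEHE}_j\to\infty$. ∎

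## 5 An exactly solvable example

Theorem 1 relies on thresholds that keep falling at new locations. We now restrict them to a fixed finite set, and find that the instability has an explicit threshold.

Let $X$ be uniform, let $W$ be an independent fair coin, and let $Y=f_W(X)+\varepsilon$. The noise is independent of $(X,W)$ and centred, with variance $\sigma^2>0$. We run Algorithm 2 in the most favourable case: there is no shift, and $\hat f_w^s=f_w$ exactly.

The offset is $\eta\in(0,1]$ times the average of $B$ independent trees, each using all the observations in its arm. A tree draws $r\ge1$ coordinates independently and uniformly. At level $l$, it halves every cell along the $l$-th coordinate drawn. These are the centred trees studied by Biau (2012), with one coordinate per level. Each of the $L=2^r$ leaves predicts its mean residual, or $0$ if it is empty.

The indicators of all possible leaves span a space of dimension
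$$\Delta=\sum_{l_1+\dots+l_d\le r}\ \prod_{j=1}^d2^{(l_j-1)_+},$$
where the $l_j$ are nonnegative integers. With $M\sim\mathrm{Bin}(m,1/(2L))$, put
$$q=\mathbb P(M>0),\qquad b=\mathbb E[M^{-1};M>0],\qquad m_*=Lq/b.$$
When $m/L$ is large, $m_*$ is close to the arm size $m/2$.

**Theorem 3.** *Let $\lambda=(2-\eta/B)\,m_*-\eta(\Delta-L)/B$.*

1. *If $\lambda\le0$, then $\mathbb E\,\mathrm{PEHE}_k\to\infty$. The growth is exponential if $\lambda<0$.*
2. *If $B=1$ and $\lambda>0$, then $\mathbb E\,\mathrm{PEHE}_k\to2\eta\sigma^2\Delta/\lambda$.*
3. *If $m\ge2L$ and $\eta\{L+(\Delta-L)/B\}<(2-\eta)m_*$, then $\sup_k\mathbb E\,\mathrm{PEHE}_k<\infty$.*

The proof is in Appendix B.

For one tree and $\eta=1$, the process is stable exactly when $\Delta-L<m_*$. Its limiting error is then $2\sigma^2\Delta/(m_*+L-\Delta)$. Each tree has only $L$ parameters, but the long-run cost is comparable to estimating all $\Delta$ of them from a single batch. For forests with $m,m_*\ge2L$, the number of trees needed for stability lies between $\eta(\Delta-L)/(2m_*)$ and $2\eta(\Delta-L)/m_*$, up to rounding.

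As an illustration, take $d=10$ and $m=500$, as in the multi-dimensional example of Jocteur et al. (2026), with $r=3$ and $\eta=1$. Then $\Delta=416$ and $m_*\approx242$. One tree with eight leaves diverges exponentially, while the average of two such trees is stable.

## 6 Discussion

A relabelled sample cannot be reused indefinitely as a source. With midpoint thresholds, no fixed amount of averaging or shrinkage prevents divergence. Restarting each transfer from the original labels keeps the error bounded. Theorem 3 suggests an alternative that retains past batches: fix the admissible thresholds in advance and use enough trees.

The constants $h_0$ and $c$ produced by the proof of Theorem 1 are extremely small. The theorem therefore does not say after how many rounds the effect becomes visible in practice, and we have not run simulations. The exponential rate is proved for the risk only, and the almost sure statement concerns Algorithm 2. We have not treated the version with a single offset model that takes the treatment as a covariate.

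## Appendix A. Proof of results

In A.2 and A.3, the constants $c,C$ do not depend on $N$ unless stated otherwise.

### A.1 Proof of Lemma 1

Properties (a) and (b) follow from the construction. We prove (c) with $M=m$.

Draw the finitely many random choices of each tree in advance. Consider the event that all trees make the same choices, select the first $s$ observations once each, and offer the first coordinate at the root. It is independent of the data and has some probability $\pi_0>0$. On this event the forest is a single tree.

Order the $s$ observations by their first coordinate. Let $T$ be the mean of the first $\ell$ residuals minus the mean of the others. The corresponding split is admissible. Hence the empirical variance of the fitted values of the tree is at least $\ell(s-\ell)T^2/s^2$, and $\operatorname{osc}g\ge\eta|T|/s$.

Now take $s+1$ i.i.d. observations, whose residuals in the same ordering are $r_1,\dots,r_{s+1}$. Let $T_i$ be the value of $T$ after deleting the $i$-th one. Then
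$$T_i-T_{\ell+1}=\begin{cases}(r_{\ell+1}-r_i)/\ell,&i\le\ell+1,\\ (r_i-r_{\ell+1})/(s-\ell),&i\ge\ell+1.\end{cases}$$
So $\max_ir_i-\min_ir_i\le2s\max_i|T_i|$. A union bound over the $s+1$ subsamples, taken in their original indexing, gives
$$\mathbb P(|R_1-R_2|>t)\le(s+1)\,\mathbb P(|T|>t/(2s)).$$
Thus (c) holds with $\kappa=\min\{\eta/(2s^2),\pi_0/(s+1)\}$. ∎

### A.2 Properties of the energy

We use the same symbols $\mathcal E_1,\mathcal E$ for the associated bilinear forms. Let $e_z=\mathbf 1_{[0,z)}$. Its cosine coefficients are $\sqrt2\sin(\pi\nu z)/(\pi\nu)$, so
$$\mathcal E_1(u,e_z)=Hu(z):=\sqrt2\sum_\nu\theta_\nu\hat u_\nu\sin(\pi\nu z),\tag{A.1}$$
$$\mathcal E_1(e_z,e_{z'})=\sum_\nu\frac{\theta_\nu}{\pi\nu}\{\cos\pi\nu(z-z')-\cos\pi\nu(z+z')\}.$$
In particular, $\mathcal E_1(e_z)\le2\Lambda$. The sequence $\theta_\nu/(\pi\nu)$ is decreasing and at most $1/2$. If the points $0,z,z',1$ are pairwise at least $\delta$ apart, Abel summation therefore gives
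$$|\mathcal E_1(e_z)-\Lambda|\le C/\delta,\qquad|\mathcal E_1(e_z,e_{z'})|\le C/\delta.\tag{A.2}$$

**Lemma 2.** *Let $D$ be bounded, and let $s>0$ satisfy $s^2\ge\Lambda\mathcal E(D)$. Fix an axis and write $x=(t,x')$, where $t$ is the coordinate on that axis. For a rectangle $A\subset[0,1]^{d-1}$, put $u_A(t)=\int_AD(t,x')\,dx'$. Then, for every $\mu\in\mathbb R$,*
$$\|Hu_A\|_2^2\le C\int\min\{(D-\mu)^2,s^2\}.$$

*Proof.* Write $u=u_A$ and $v(t)=\sqrt2\sum_\nu\theta_\nu^2\hat u_\nu\cos(\pi\nu t)$. Then
$$\int v=0,\qquad\|Hu\|_2^2=\int uv,\qquad\|v\|_2\le\tfrac\pi2\|Hu\|_2,\qquad\|v'\|_2\le N\|Hu\|_2.$$
Divide $[0,1]$ into $N$ equal intervals $I$, and let $S_I=I\times[0,1]^{d-1}$. As in Gallagher's (1967) proof of the large sieve,
$$\sum_I\sup_Iv^2\le2N\|v\|_2^2+\frac2N\|v'\|_2^2\le CN\|Hu\|_2^2.$$
Subtracting $\mu|A|$ from $u$ and applying Cauchy–Schwarz gives
$$\|Hu\|_2^2\le CN\sum_I\Big(\int_{S_I}|D-\mu|\Big)^2.\tag{A.3}$$

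Next, split the nonconstant part of any $f\in L^2[0,1]$ at frequency $N$. By Cauchy–Schwarz, the square of the low part is everywhere at most $C\Lambda\mathcal E_1(f)$. The high part has squared norm at most $C\mathcal E_1(f)/N$. Hence
$$\int_I\Big(f-\int f\Big)^2\le C\Lambda\mathcal E_1(f)/N.$$
Apply this to $f=D(\cdot,x')$ and integrate over $x'$. The variance of the line means is at most $\operatorname{Var}D\le s^2$. Writing $\bar D=\int D$, we obtain
$$\int_{S_I}(D-\mu)^2\le Cs^2/N\qquad\text{whenever }|\mu-\bar D|\le3s.$$
For such $\mu$, let $E=\{|D-\mu|>s\}$. Cauchy–Schwarz on $S_I\setminus E$ and on $S_I\cap E$ gives
$$N\Big(\int_{S_I}|D-\mu|\Big)^2\le2\int_{S_I\setminus E}(D-\mu)^2+Cs^2|S_I\cap E|.$$
Summing over $I$ and using (A.3) proves the claim in this case.

If $|\mu-\bar D|>3s$, Chebyshev's inequality gives $\int\min\{(D-\mu)^2,s^2\}\ge3s^2/4$. The claim then follows from the case $\mu=\bar D$, which gives $\|Hu\|_2^2\le Cs^2$. ∎

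**Lemma 3.** *Let $g$ and $g^*$ each be constant on the cells of a finite grid. Suppose that, on each axis, every threshold of $g$ is at least $\delta\in(0,1]$ away from every threshold of $g^*$. Then*
$$\mathcal E(g^*)\le4\delta^{-2}\mathcal E(g^*-g).$$

*Proof.* Minimizing coefficient by coefficient expresses $\mathcal E_1$ through the quadratic $K$-functional of interpolation theory:
$$\mathcal E_1(u)=\int_0^N\inf_{v\in H^1}\{\|u-v\|_2^2+s^{-2}\|v'\|_2^2\}\,ds.$$
Fix an axis. Let $\chi(t)=(1-\operatorname{dist}(t,\mathcal Z)/\delta)_+$, where $\mathcal Z$ is the set of thresholds of $g^*$ on that axis. Define
$$Tu(t)=\chi(t)u(t)-\int_0^t\chi'u.$$
Then $\|Tu\|_2\le(2/\delta)\|u\|_2$, and $(Tv)'=\chi v'$ for $v\in H^1$. Consequently $\mathcal E_1(Tu)\le4\delta^{-2}\mathcal E_1(u)$.

The operator $T$ maps a step function to a step function, multiplying its jump at $z$ by $\chi(z)$. On each line parallel to the axis, $T(g^*-g)$ therefore equals $g^*$ up to a constant. Integrate over the lines and sum over the axes. ∎

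### A.3 Proof of Proposition 1

Put
$$g=g_1-g_0,\qquad a=\operatorname{osc}g_0+\operatorname{osc}g_1\le4\max_i\rho_i.$$
Then
$$\xi:=V'/V=1+\beta_1+\beta_2,\qquad\beta_1=\mathcal E(g)/V,\quad\beta_2=2\mathcal E(D,g)/V,$$
and $|\beta_2|\le2\sqrt{\beta_1}$ by Cauchy–Schwarz.

For $\gamma\in[-1/4,1/2]$, define
$$\varphi(x)=\int_1^{1+x}t^{\gamma-1}dt,\qquad x_i=\Lambda\rho_i^2/V,\qquad\Gamma=\mathbb E\varphi(x_1).$$
On $[0,\infty)$, the function $\varphi$ is increasing and concave, with $\varphi(0)=0$, $\varphi(x)\le x$ and $\varphi(1)\ge1/2$. In particular, for $z>0$,
$$\min(x/z,1)\le\varphi(x)/\varphi(z).\tag{A.4}$$
The constants in Steps 1–3 are uniform in $\gamma$.

Use the grid formed by all the midpoints of the batch. Fix an axis $j$ and a cell $A$ of the grid in the other coordinates. On the lines through $A$,
$$g=\text{const}+\sum_zb_{j,A,z}\,e_z,\qquad|b_{j,A,z}|\le a,\tag{A.5}$$
where $z$ runs over the midpoints on axis $j$. Hence $\mathcal E(g)\le C\Lambda a^2$.

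**Step 1: the gain.** With probability at least $c_0^m$, arm $w$ has the sample size specified in Assumption 1(c). For an independent copy $R'$ of $R$ within arm $w$, symmetrization gives
$$\mathbb P(|R-\mu_w|>t\mid W=w)\le2\,\mathbb P(|R-R'|>t\mid W=w).$$
Therefore $\mathbb P(a>\kappa t)\ge c\,\mathbb P(\rho>t)$ for all $t>0$. By concavity,
$$\mathbb E\varphi(\Lambda a^2/V)\ge c\,\Gamma.$$

Call the batch *separated* if, on every axis, its midpoints and the points $0,1$ are pairwise at least $\delta$ apart. Each of the differences involved depends, with coefficient $\pm1/2$, on at least two observations. Given any one observation, the batch therefore fails to be separated with probability at most $C\delta$. Since $\varphi(\Lambda a^2/V)\le16\sum_i\varphi(x_i)$, non-separated batches contribute at most $C\delta\Gamma$ to the last expectation. Fix $\delta$ so that this is at most $c\Gamma/2$.

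On a separated batch, the two offsets have no threshold in common. Follow a path of adjacent cells from the minimum to the maximum of the offset with the larger oscillation. This shows that some $|b_{j,A,z}|$ is at least $a/(2dm^2)$. Each cell $A$ has measure at least $\delta^{d-1}$. For large $N$, (A.2) then gives $\mathcal E(g)\ge c\Lambda a^2$. Thus, for some $c_1>0$,
$$\mathbb E\varphi(\beta_1)\ge2c_1\Gamma.\tag{A.6}$$

**Step 2: the interaction.** By (A.1) and (A.5),
$$|\mathcal E(D,g)|\le a\psi,\qquad\psi=\sum_{j,A,z}|Hu_A(z)|,$$
where $u_A$ is taken along axis $j$. The number of terms is bounded in terms of $d$ and $m$.

Condition on all the coordinates of the batch other than $j$. The cells $A$ are then fixed, and each midpoint $z$ on axis $j$ has a bounded density. Lemma 2 with $s^2=\Lambda V$, followed by (4.2), gives
$$\mathbb E\psi^2\le CC_1\Psi(\Lambda V).$$

Let $\omega=\min(|\beta_2|,1)$. For every $\epsilon>0$,
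$$\omega\le\min(\epsilon\Lambda a^2/V,1)+\frac{\psi^2}{\epsilon\Lambda V}.$$
Since $\Psi(\Lambda V)/(\Lambda V)=\mathbb E\min(x_1/\Lambda^2,1)$, inequality (A.4) yields
$$\mathbb E\omega\le C\Big\{\frac1{\varphi(1/\epsilon)}+\frac{C_1}{\epsilon\,\varphi(\Lambda^2)}\Big\}\Gamma.\tag{A.7}$$

**Step 3: near cancellation is unlikely.** Let $t\le1/81$. On $\{\xi\le t\}$ we have $\mathcal E(D+g)\le t\,\mathcal E(D)$ and $\mathcal E(D)\ge V/2$. Therefore
$$\mathcal E(g)\ge\mathcal E(D)/4\ge V/8,$$
which forces $x_i\ge c$ for some $i$.

If this event is not empty, fix the function $g^*$ produced by one of its outcomes. Every outcome in the event satisfies
$$\mathcal E(g-g^*)\le4t\,\mathcal E(D)\le16t\,\mathcal E(g^*),\qquad\mathcal E(g^*)>0.$$
Apply Lemma 3 with $9\sqrt t$ in place of $\delta$. Since $64/81<1$, some midpoint of the batch must lie within $9\sqrt t$ of a threshold of $g^*$ on the same axis.

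The thresholds of $g^*$ are fixed, and each midpoint has a bounded density given observation $i$. Hence
$$\mathbb P(\xi\le t)\le C\sqrt t\,\sum_i\mathbb P(x_i\ge c)\le C\sqrt t\,\Gamma.\tag{A.8}$$

**Step 4: conclusion.** If $|\beta_2|\le\beta_1/2$, then $\varphi(\xi-1)\ge\varphi(\beta_1)/2$. Otherwise $\beta_1<2|\beta_2|\le4\sqrt{\beta_1}$, so $|\beta_2|\le8$ and $\varphi(\beta_1)/2\le|\beta_2|\le8\omega$. In both cases,
$$\varphi(\xi-1)\ge\tfrac12\varphi(\beta_1)-8\omega-\int_0^1t^{-5/4}\mathbf 1_{\{\xi\le t\}}\,dt.$$

Let $t_0\le1/81$. Since $(1-\xi)_+\le\omega$, the integral over $[t_0,1]$ is at most $t_0^{-5/4}\omega$. By (A.8), the integral over $[0,t_0]$ has mean at most $Ct_0^{1/4}\Gamma$. Combining this with (A.6) and (A.7),
$$\mathbb E\varphi(\xi-1)\ge\Gamma\Big[c_1-Ct_0^{1/4}-Ct_0^{-5/4}\Big\{\frac1{\varphi(1/\epsilon)}+\frac{C_1}{\epsilon\,\varphi(\Lambda^2)}\Big\}\Big].$$

Choose $t_0$ small, then $\epsilon$ small, then $N$ large, so that the bracket is at least $c_1/2$ when $\varphi(z)$ is replaced by $\frac12\log(1+z)$. Finally, choose $p\in(0,1/4]$ so small that $(1+z)^p\le2$ for $z=1/\epsilon$ and $z=\Lambda^2$. For both $\gamma=1/2$ and $\gamma=-p$, we then have $\varphi(z)\ge\frac12\log(1+z)$ at these two points. Thus
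$$\frac{\mathbb E\xi^\gamma-1}\gamma\ge\frac{c_1}2\,\mathbb E\varphi(\Lambda y^2).$$
For $\gamma=1/2$, we have $\varphi(\Lambda y^2)\ge c\min(y^2,y)$. For $\gamma=-p$, we have $\varphi(\Lambda y^2)\ge\frac12\min(y^2,1)$. This proves (4.3). ∎

## Appendix B. The threshold for centred trees

We use a covariance recursion of the kind that is standard for least-squares stochastic gradient descent (Défossez and Bach, 2015).

Given all covariates, treatments and trees, $G_{k,0}$ and $G_{k,1}$ are linear in disjoint sets of independent centred noises. They are therefore uncorrelated. By symmetry, $\mathbb E\,\mathrm{PEHE}_k=2\,\mathbb E\|G_k\|_2^2$, where $G_k=G_{k,1}$.

A *Walsh function* is a product of finitely many binary digits of the coordinates, coded as $\pm1$. The functions that are constant on the leaves of a given tree have an orthonormal basis $\mathcal W$ of $L$ Walsh functions. Every other Walsh function has mean $0$ and variance $1$ on each leaf.

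Let $p_\chi=\mathbb P(\chi\in\mathcal W)$. There are $\Delta$ Walsh functions with $p_\chi>0$, and $\sum_\chi p_\chi=L$. We work in their span. Let $P$ be the orthogonal projection onto the span of $\mathcal W$. Then $\bar P=\mathbb EP$ is positive definite, with eigenvalues $p_\chi$.

**Parts 1 and 2.** Let $T_l$ map a function to its empirical leaf means in tree $l$, and let $T=B^{-1}\sum_lT_l$. The operator $\Sigma_k=\mathbb E\,G_k\otimes G_k$ satisfies
$$\Sigma_0=0,\qquad\Sigma_{k+1}=\Phi(\Sigma_k)+Q,\qquad\Phi(\Sigma)=\mathbb E(I-\eta T)\Sigma(I-\eta T)^*.$$
Here $Q$ is the covariance of $\eta$ times the forest fitted to the noise. The map $\Phi$ preserves the semidefinite order, and $\mathbb ET=q\bar P$.

Condition on one tree, and write $T_1T_1^*=\sum_\chi T_1\chi\otimes T_1\chi$. The terms with $\chi\in\mathcal W$ sum to the projection onto the span of the indicators of nonempty leaves, which has mean $qP$. Each of the other $\Delta-L$ terms has mean $(b/L)P=(q/m_*)P$. Thus
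$$\mathbb ET_1T_1^*=q\{1+(\Delta-L)/m_*\}\bar P.$$
Similarly, one tree fitted to the noise has covariance $\sigma^2q\bar P/m_*$.

The trees are i.i.d. given the batch, so the cross terms between different trees have positive semidefinite mean. Therefore
$$\Phi(I)\succeq I-\frac{\eta q\lambda}{m_*}\bar P,\qquad Q\succeq\frac{\eta^2\sigma^2q}{Bm_*}\bar P,$$
with equality in both when $B=1$.

If $\lambda\le0$, then for some $c>0$,
$$\Sigma_k=\sum_{j<k}\Phi^j(Q)\succeq c\sum_{j<k}(1+c|\lambda|)^jI.$$
This proves part 1.

If $B=1$ and $\lambda>0$, then $(\eta\sigma^2/\lambda)I$ is a fixed point of the recursion. Moreover, $0\preceq\Phi(I)\preceq(1-c)I$ for some $c>0$. Hence
$$\Sigma_k=\frac{\eta\sigma^2}\lambda\{I-\Phi^k(I)\}\longrightarrow\frac{\eta\sigma^2}\lambda I.$$
Taking traces proves part 2.

**Part 3.** Condition on $G=G_k$ and on the trees of the next round. For one tree and $\chi\in\mathcal W$, the $\chi$-coefficient of its fit has mean $-q\langle G,\chi\rangle$. We bound its variance by conditioning further on the leaf counts.

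The mean conditional variance is $(b/L)(\sigma^2+\|G\|_2^2-\|PG\|_2^2)$.

The indicators that the leaves are nonempty are exchangeable and negatively correlated. The largest eigenvalue of their covariance matrix is the probability that one given leaf is nonempty and another is empty, which is at most $1-q$. So the variance of the conditional mean is at most $(1-q)\|PG\|_2^2/L$.

Since $m\ge2L$, we have $1-q=\mathbb P(M=0)\le\mathbb P(M=1)\le b$. The total variance is therefore at most $(q/m_*)(\sigma^2+\|G\|_2^2)$.

Let $\hat p_\chi$ be the fraction of the $B$ trees whose basis contains $\chi$. The other trees contribute nothing to this coefficient. By Minkowski's inequality, still conditionally on $G$ and the trees,
$$\mathbb E\langle G_{k+1},\chi\rangle^2\le(1-\eta q\hat p_\chi)^2\langle G,\chi\rangle^2+\eta^2\hat p_\chi^2\,\frac q{m_*}(\sigma^2+\|G\|_2^2).$$
We have
$$(1-\eta q\hat p_\chi)^2\le1-\eta(2-\eta)q\hat p_\chi,\qquad\mathbb E\hat p_\chi^2=p_\chi^2+p_\chi(1-p_\chi)/B.$$
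Average over the trees, divide by $p_\chi$, and sum over $\chi$. With $\mathcal H(G)=\sum_\chi\langle G,\chi\rangle^2/p_\chi$, this gives
$$\mathbb E[\mathcal H(G_{k+1})\mid G]\le\mathcal H(G)-\eta q\Big[2-\eta-\frac{\eta\{L+(\Delta-L)/B\}}{m_*}\Big]\|G\|_2^2+C.$$
The bracket is positive by hypothesis, and $\mathcal H$ is equivalent to $\|\cdot\|_2^2$. Hence $\mathbb E\mathcal H(G_k)$ is bounded. ∎
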